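# The Price of Nonpreemption When the Horizon Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many more jobs a single server must leave unfinished at a terminal time when it cannot interrupt service. The model is the contextual queue of Choi, Bae and Lee (2026), with load $\rho<1$ and ratio $\kappa$ between the largest and smallest service rates. If the server knows the horizon and may idle, the worst-case excess over the preemptive optimum is
$$\Theta\big(\ln\kappa+\min\{\kappa,(1-\rho)^{-1/2}\}\big),$$
uniformly over $\kappa\ge2$ and $\rho\ge3/4$. At any fixed load it is $(1+o(1))\rho\ln\kappa$. The logarithmic bound is attained by Last-Call SEPT, which serves the fastest waiting job but never starts a job after an explicit cutoff. This rule solves no Bellman recursion. On every instance and horizon it is within a factor $1+O(\epsilon)$ of the nonpreemptive optimum, up to an additive term depending only on $\epsilon$ and $\rho$. Both the horizon and the freedom to idle are needed. Without either one, the worst-case limiting regret against the idling-allowed optimum is $(1-\sqrt{1-\rho})^2\kappa-O(\ln\kappa)$.

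## 1 Introduction

A server that cannot interrupt its work takes a risk whenever it starts a long job, because short jobs that arrive afterwards must wait. The risk is largest when service rates vary widely. Contextual service models allow such variation: under a logistic model with contexts in the unit ball and parameter norm $S$, two rates can differ by a factor $e^S$.

Contextual queueing bandits evaluate a scheduler by its expected queue length at a terminal round. Bae, Kang and Lee (2026) and Bae and Lee (2026a,b) allow preemption and compare the learner with the preemptive optimum. Choi, Bae and Lee (2026), henceforth CBL, forbid preemption and compare it with the nonpreemptive optimum. They show that the optimal policy may idle and depends on the horizon, and they characterize it by a Bellman recursion.

The size of these effects has remained open. CBL prove that policies ignorant of the horizon have nonvanishing regret, with a certified gap of about $2\times10^{-11}$ jobs against the idling-allowed optimum. They bound the benefit of idling through the mean workload, which can be of order $\kappa/(1-\rho)$. Classical priority formulas describe only the steady state. We therefore ask: *how far apart are the preemptive and nonpreemptive optima, and how much of the cost of nonpreemption does knowing the horizon remove?* We call the difference between the two optima the *price of nonpreemption*. Table 1 gives the answers.

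**Table 1.** Main results. IA means idling allowed and WC means work-conserving. Asymptotics at fixed $\rho$ are as $\kappa\to\infty$.

| Setting | Quantity | Result | Note |
|---|---|---|---|
| Known $T$, IA, every instance | Optimal terminal queue | $\Psi_T$ in (5), up to a factor $1+O(\epsilon)$ and a term $O_\epsilon(1/(1-\rho))$ | Theorems 1, 2 |
| Known $T$, IA, fixed $\rho$ | Worst-case price | $(1+o(1))\rho\ln\kappa$ | Theorem 3 |
| Known $T$, IA, $\kappa\ge2$, $\rho\ge3/4$ | Worst-case price | $\Theta(\ln\kappa+\min\{\kappa,(1-\rho)^{-1/2}\})$ | Theorem 3 |
| Unknown $T$ or WC, fixed $\rho$ | Worst-case limiting regret against the IA optimum | $(1-\sqrt{1-\rho})^2\kappa-O(\ln\kappa)$ | Theorem 4 |

**Known horizon: Last-Call SEPT and its optimality.** We give a formula for the optimal value that is correct to first order at fixed load, and a cutoff rule that attains it. The error terms do not depend on the smallest service rate. In heavy traffic a second cost appears, because the spare capacity before the horizon becomes unpredictable. Its worst case is of order $(1-\rho)^{-1/2}$, the square root of the usual heavy-traffic queue length.

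**Unknown horizon or no idling: a linear loss.** Without the horizon, or without idling, the worst-case loss is linear in $\kappa$, and we find its leading constant. Thus the obstruction found by CBL can cost exponentially more than the entire optimal terminal queue.

## 2 Problem Setting

The queue starts empty. In each round the server first makes at most one service attempt. A job then arrives with probability $\lambda\in(0,1)$ and is available from the next round. A job with context $X\sim\mathcal D$ has success probability $P=1/(1+e^{-X^\top\theta^*})$. It needs $G\sim\mathrm{Geom}(P)$ attempts, and $G$ is hidden until the job departs.

An *IA policy* must continue a started job until it departs, and may otherwise start any waiting job or idle. A *WC policy* is an IA policy that never idles while a job is present. A *preemptive policy* may also switch jobs in any round. Policies may randomize and know the model. An *anytime* policy does not depend on the horizon. *SEPT* (shortest expected processing time) is the WC policy that starts a job with the largest $P$, with ties resolved by arrival order.

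Let $J_T^\pi$ be the expected number of jobs present after $T$ rounds of policy $\pi$. Its minima over the three classes satisfy $V_T^{\rm PR}\le V_T^{\rm IA}\le V_T^{\rm WC}$. Write $R_T^{\rm IA}(\pi)=J_T^\pi-V_T^{\rm IA}$.

**Assumption 1.** Arrival indicators and contexts form independent i.i.d. sequences, and service requirements are conditionally independent. Moreover, $P\in[p_-,p_+]\subset(0,1)$ and $\rho:=\lambda\mathbb E[1/P]<1$.

Set $\kappa=p_+/p_-$. Only the law of $P$ matters below. Every finitely supported law comes from a logistic model whose contexts are basis vectors, so our examples are instances in the sense of CBL. For $u\in[0,1]$, define
$$\rho_u=\lambda\mathbb E\big[P^{-1}\mathbf 1\{P>u\}\big],\qquad \gamma_u=1-\rho_u .$$
These are the load of the jobs faster than $u$ and the capacity they leave unused. Note that $\int_0^1\rho_u\,du=\lambda$.

## 3 Main Difficulties and New Techniques

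### 3.1 Difficulties of choosing when to idle

Consider, heuristically, two job types, and let the fast type leave spare capacity $\gamma$. Completing a slow job gains one departure but creates a backlog of order $\kappa$ fast jobs. If $h$ rounds remain when it starts, the backlog survives to the horizon with probability about $e^{-\gamma p_-h}$. Slow jobs should therefore be refused once $h<\ln\kappa/(\gamma p_-)$.

This calculation has two weaknesses. Near critical load, fluctuations of the fast queue dominate its drift. Also, with many types the cutoffs interact: a slow job pushes a medium job toward its own cutoff, where the medium job endangers still faster ones. Losing even a constant on each of the $\ln\kappa$ scales would spoil the leading term. We handle the first issue with workload estimates and the second with a potential function.

### 3.2 Level workloads and the cost of a commitment

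We first break ties in a way that normalizes the load. Give a job with success probability $p$ the *rank* $Y=\gamma_p-\omega\lambda\Pr(P=p)/p$, where $\omega$ is an independent uniform variable on $(0,1)$. For $y\in(1-\rho,1)$, let $p_y=\inf\{u:\gamma_u\ge y\}$. The quantile transform for the measure $\lambda p^{-1}\Pr(P\in dp)$ gives
$$P=p_Y\ \text{a.s.},\qquad \lambda\Pr(Y\in dy)=p_y\,dy,\qquad p_y>u\iff y>\gamma_u. \tag{1}$$
In particular, $\gamma_{p_y}\ge y$, and ranks are almost surely distinct. Let PR be the preemptive policy that always serves the largest rank.

*Level $z$* consists of the jobs of rank greater than $z$. It has load $1-z$, and level $\gamma_u$ consists of the jobs with $P>u$. Let $Z_n^z$ be the work it receives in round $n$, and put $\bar Z_n^z=Z_1^z+\dots+Z_n^z$. Its workload and number of idle rounds under preemptive priority are
$$W_0^z=0,\qquad W_n^z=(W_{n-1}^z-1)^++Z_n^z,\qquad I_n^z=\#\{1\le m\le n:W_{m-1}^z=0\}.$$
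The count $I_n^z$ is nondecreasing in $z$, and
$$W_n^z=\bar Z_n^z-n+I_n^z. \tag{2}$$
Suppose instead that the level starts with work $w$, receives no service for the first $m\le n$ rounds, and has priority afterwards. Its work after $n$ rounds is then
$$W_n^z+(w+m-I_n^z)^+. \tag{3}$$
Indeed, withholding $m$ rounds is equivalent to adding $m$ units of initial work, and each idle round of $W^z$ absorbs one extra unit.

The first lemma is a standard form of the preemptive $c\mu$ rule.

**Lemma 1.** For every policy, $J_T^\pi$ is the integral over $u\in(0,1)$ of the expected terminal work of level $\gamma_u$. The policy PR attains $V_T^{\rm PR}$, and
$$\mathbb EW_n^{\gamma_u}\le\frac{\lambda\mathbb E[P^{-2}\mathbf 1\{P>u\}]}{\gamma_u},\qquad V_T^{\rm PR}\le\frac{\rho}{1-\rho}.$$

For an independent $G\sim\mathrm{Geom}(p)$, define
$$b_n^z(p)=\mathbb E\big(G\wedge n-I_n^z\big)^+,\qquad r(p,h)=\int_p^1b_h^{\gamma_u}(p)\,du. \tag{4}$$
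The next lemma identifies $r(p,h)$ as the cost of committing to a job with $h$ rounds left.

**Lemma 2.** Let $h_j$ be the number of rounds remaining when job $j$ starts, including its starting round. Every IA policy satisfies
$$J_T^\pi-V_T^{\rm PR}\ge\mathbb E\sum_{j\text{ started}}r(P_j,h_j),$$
with equality for SEPT.

### 3.3 A new technique: departure tolls

We charge each job in the *preemptive* system a toll for leaving late. The toll is one after the job's cutoff and decays quadratically with the distance before it. Committing to a job removes that job's toll and raises the tolls of the faster jobs it delays.

Before the committed job's cutoff, its toll grows at least as quickly, per unit of work, as that of any faster job. The interactions during this period are therefore paid for by an interchange of work. Only the delay that survives past the cutoff has to be estimated.

## 4 Known Horizon: Upper and Lower Bounds

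### 4.1 The Last-Call SEPT algorithm

Define
$$\Lambda(p)=\min\Big\{\ell\ge0:\int_p^1\rho_ue^{-\gamma_u\ell}\,du\le p\Big\},\qquad \Psi_T=\lambda\,\mathbb E\min\Big\{T,\frac{\Lambda(P)}{P}\Big\}. \tag{5}$$
The time $\Lambda(p)/p$ is the many-type version of the cutoff in Section 3.1. Up to rounding, $\Psi_T$ is the expected number of jobs that arrive after this cutoff.

For $\epsilon\in(0,1]$, set
$$B=200\epsilon^{-5},\qquad a_y=(1+\epsilon)\Lambda(p_y)+By^{-3/2},\qquad \tau_y=a_y/p_y. \tag{6}$$
The term $By^{-3/2}$ protects against fluctuations. Since $\Lambda$ is nonincreasing, so are $a_y$ and $\tau_y$.

> **Algorithm 1: Last-Call SEPT (LC)**
>
> Assign each job its rank on arrival. In a round with $h$ rounds remaining:
> 1. If a job is in service, continue it.
> 2. Otherwise, find the waiting job of largest rank $y$ and start it if $h>\tau_y$.
> 3. If there is no such job, or if $h\le\tau_y$, idle.

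### 4.2 Upper bound

**Theorem 1.** Under Assumption 1, for every $T$ and $\epsilon\in(0,1]$,
$$J_T^{\rm LC}\le V_T^{\rm PR}+(1+\epsilon)^2\Psi_T+\frac{800\,\epsilon^{-5}}{\sqrt{1-\rho}}.$$

**Sketch of proof.** Induction on the remaining horizon shows that the expected total toll under PR bounds the terminal queue under LC. Idling leaves the tolls unchanged, because every waiting job is past its cutoff. A start is paid for by the started job's own toll. The ballot theorem then bounds the total toll. Appendix D gives the full argument.

The size of $\Psi_T$ is controlled as follows.

**Lemma 3.** For $\epsilon\in(0,1]$, we have $\Psi_T\le(1+\epsilon)\rho\ln\kappa+\ln\frac1\epsilon\,\ln\frac1{1-\rho}$.

### 4.3 Lower bounds

The term $\Psi_T$ is necessary on every instance.

**Theorem 2.** Under Assumption 1, for every $T$ and $\epsilon\in(0,1]$,
$$(1+\epsilon)V_T^{\rm IA}\ge\Psi_T-\frac{5+\ln(1/\epsilon)}{1-\rho}.$$
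Consequently, $J_T^{\rm LC}\le(1+\epsilon)^3V_T^{\rm IA}+825\,\epsilon^{-5}/(1-\rho)$.

Let $\Pi(\kappa,\rho)$ be the supremum of $V_T^{\rm IA}-V_T^{\rm PR}$ over all horizons and all instances with rate ratio at most $\kappa$ and load at most $\rho$.

**Theorem 3.**

1. For fixed $\rho\in(0,1)$, $\Pi(\kappa,\rho)=(1+o(1))\rho\ln\kappa$ as $\kappa\to\infty$.
2. There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$ and $\rho\in[3/4,1)$,
$$c\le\frac{\Pi(\kappa,\rho)}{\ln\kappa+\min\{\kappa,(1-\rho)^{-1/2}\}}\le C.$$

Two job types suffice for all the lower bounds in Theorem 3. Since Theorems 1 and 2 do not involve $p_-$, they also give a moment criterion.

**Corollary 1.** Drop the positive lower bound on $P$, keeping $P>0$ and $\rho<1$. Then
$$\sup_TV_T^{\rm IA}<\infty\iff\mathbb E\big[P^{-1}\ln P^{-1}\big]<\infty .$$
In contrast, an anytime IA policy can have bounded $J_T^\pi$ only if $\mathbb E[P^{-2}]<\infty$.

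## 5 Unknown Horizon and Work Conservation

Define
$$\Gamma=\lambda\,\mathbb E\Big[\frac{1-P}{P^2}\int_P^1\frac{\rho_u}{\gamma_u}\,du\Big].$$
Part (b) below is a version of Cobham's formula and the nonpreemptive $c\mu$ rule. We include its short proof for completeness.

**Proposition 1.** Under Assumption 1:

- (a) $J_T^{\rm SEPT}-V_T^{\rm PR}\le\kappa-1$ for every $T$.
- (b) $J_T^{\rm SEPT}-V_T^{\rm PR}\to\Gamma$, and every anytime IA policy has $\limsup_T(J_T^\pi-V_T^{\rm PR})\ge\Gamma$.
- (c) If $P$ takes two values, then $J_T^{\rm SEPT}=V_T^{\rm WC}$ for every $T$.

Part (a) gives $V_T^{\rm WC}-V_T^{\rm IA}\le\kappa-1$. Unlike the bound in Theorem 5 of CBL, this stays bounded as $\rho\to1$. Combining the proposition with Theorem 3 determines how large their horizon obstruction can be.

**Theorem 4.** Fix $\rho\in(0,1)$, and take suprema over instances with rate ratio at most $\kappa$ and load at most $\rho$. As $\kappa\to\infty$, both
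$$\sup\ \inf_{\pi\text{ anytime IA}}\ \limsup_{T\to\infty}R_T^{\rm IA}(\pi)\qquad\text{and}\qquad\sup\ \limsup_{T\to\infty}\big(V_T^{\rm WC}-V_T^{\rm IA}\big)$$
equal $(1-\sqrt{1-\rho})^2\kappa-O(\ln\kappa)$.

These results also apply to learning. Under the assumptions of CBL, $\|X\|_2\le1$ and $\|\theta^*\|_2\le S$, so we may take $\kappa\le e^S$. By their Theorem 1, Learn–Clear–Plan has vanishing regret against $V_T^{\rm IA}$. At fixed load, its limiting regret against the *preemptive* oracle is therefore at most $(1+o(1))\rho S$. By their Theorem 4, estimated SEPT has limiting regret $\Gamma$ against that oracle. No anytime learner does better, and $\Gamma$ can be exponential in $S$.

## 6 Conclusion and Future Work

At fixed load, a known horizon and deliberate idling together reduce the worst-case cost of nonpreemption from order $\kappa$ to $\rho\ln\kappa$. Heavy traffic adds a term of order $\min\{\kappa,(1-\rho)^{-1/2}\}$.

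Our numerical constants are not optimized. The guarantee for LC has an additive error, so it does not replace Bellman planning when vanishing regret is required. We also leave open whether the instance-wise bounds match in heavy traffic, that is, whether $V_T^{\rm IA}-V_T^{\rm PR}\ge(1-\epsilon)\Psi_T-O_\epsilon((1-\rho)^{-1/2})$ always holds.

## A Appendix Overview

1. Appendix B discusses related work and the origins of our tools.
2. Appendix C proves Lemmas 1 and 2 and two further workload lemmas.
3. Appendix D proves Theorem 1 and Lemma 3.
4. Appendix E proves Theorems 2 and 3.
5. Appendix F proves Proposition 1, Theorem 4 and Corollary 1. The proof of Proposition 1 uses only Appendix C.

## B Additional Related Work

**Contextual queueing bandits.** CBL is the closest work. The model, the IA and WC benchmarks, and the observation that idling can help are theirs. The telescoping argument in Lemma 2 is a workload version of the policy-switching comparison of Bae, Kang and Lee (2026).

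**Priority queues.** Finite-horizon optimality of preemptive priority with geometric service is classical (Buyukkoc et al., 1985). Writing cost in terms of nested workloads belongs to the conservation-law method (Coffman and Mitrani, 1980). Steady-state priority delays and their optimization go back to Cobham (1954) and Cox and Smith (1961). Takine (2026) gives discrete-time formulas with and without preemption. These results account for $\Gamma$, but they do not determine $V_T^{\rm IA}$.

The quantity $r(p,h)$ is a terminal-time analogue of a queueing externality (Haviv and Ritov, 1998). Our toll comparison uses a time-dependent $c\mu$ index, an idea familiar from Van Mieghem (1995).

**The value of preemption and of information.** The benefit of preemption has been studied in deterministic scheduling. For example, Epstein and Levin (2016) obtain the ratio $e/(e-1)$ for weighted completion time. Spencer et al. (2014) show that seeing future arrivals sharply improves admission control. Our server sees no future arrivals and knows only when the queue will be counted.

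## C Workload Properties

We use two known facts.

- **Stationary workload** (CBL, Lemma 3, applied to level $z<1$). The recursion for $W^z$ has a stationary law that stochastically dominates every $W_n^z$. It has mass $z$ at zero and mean $(\mathbb EZ^2+\mathbb EZ-2(\mathbb EZ)^2)/(2z)$, where $Z=Z_1^z$.
- **Ballot theorem** (Takács, 1967). For i.i.d. nonnegative integer variables with partial sums $\bar Z_m$, we have $\Pr(\bar Z_m<m\text{ for all }1\le m\le n\mid\bar Z_n)=(1-\bar Z_n/n)^+$.

### C.1 Proof of Lemma 1

Given the observed history, a present job with success probability $p$ has expected remaining work $1/p$. It belongs to level $\gamma_u$ exactly when $u<p$, so it contributes one to the integral.

Under any policy, the work of level $z$ is pathwise at least $W_n^z$. Under PR equality holds for all $z$, so PR is optimal.

Since $\mathbb E[G^2+G\mid P]=2/P^2$, the stationary mean gives the workload bound. Integrating that bound and using $\gamma_u\ge1-\rho$ gives $V_T^{\rm PR}\le\rho/(1-\rho)$. ∎

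### C.2 Proof of Lemma 2

Fix $u$. Let $\Theta_n$ be the terminal work of level $\gamma_u$ if $\pi$ is followed for $n$ rounds and the level has preemptive priority afterwards. Then $\Theta_n$ is nondecreasing in $n$. It begins at $W_T^{\gamma_u}$ and ends at the terminal level work under $\pi$.

Suppose that a job $j$ with $P_j\le u$ starts in round $n+1$, when the level holds work $w$. Put $m=G_j\wedge h_j$. Let $I_j'$ be the idle count of the level's recursion started empty and driven by rounds $n+1,\dots,T$. By (3),
$$\Theta_{n+m}-\Theta_n=(w+m-I_j')^+-(w-I_j')^+\ge(m-I_j')^+.$$
Given the history at the start, the right side has mean $b_{h_j}^{\gamma_u}(P_j)$. Service intervals are disjoint, so we may sum over $j$. Integrating over $u$ and applying Lemma 1 proves the inequality.

Under SEPT, $w=0$ at each such start. In every round outside these service intervals, the level is either served or empty, so $\Theta$ does not change. Hence equality holds. ∎

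### C.3 Blocking estimates

**Lemma 4.** Let $z\in[1-\rho,1)$, and let $u>0$ satisfy $p_y\ge u$ for all $y>z$. For $p\in(0,1)$ and $n\ge1$:

- (a) $\sum_{m\ge1}b_m^z(p)=\dfrac{(1-p)(1-z)}{p^2z}$.
- (b) If $0<\beta\le\frac12\min\{p,uz\}$, then $b_n^z(p)\le\dfrac{4}{p^2zn}e^{-\beta zn/4}$.
- (c) If $p\le\delta uz$ and $\delta\le\frac12$, then $b_n^z(p)\le2n(1-z)e^{-(1-\delta)pzn}$.

*Proof.* Omit the superscript $z$. Since $I_n\le n$ and $\mathbb E(G-i)^+=(1-p)^i/p$,
$$p\,b_n(p)=\mathbb E(1-p)^{I_n}-(1-p)^n\le\Pr(G>I_n). \tag{7}$$

(a) Round 1 is idle. The gaps between successive idle rounds are return times to zero, so they have mean $1/z$. Therefore $\sum_{n\ge1}\mathbb E(1-p)^{I_n}=z^{-1}\sum_{i\ge1}(1-p)^i$. Substitute this into (7).

For the other parts, let $0<\beta\le uz$ and $\eta=\beta(1-z)/(1-\beta/u)$. By (1),
$$\mathbb E(1-\beta)^{-Z_1}=1+\beta\int_z^1\frac{p_y}{p_y-\beta}\,dy\le e^{\eta},\qquad \beta-\eta\ge\beta\Big(z-\frac\beta u\Big). \tag{8}$$

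(b) Put $\alpha=\beta z/2$. By (8), $e^{\alpha m}(1-\beta)^{m-\bar Z_m}$ is a nonnegative supermartingale. The walk $m-\bar Z_m$ has positive drift and upward steps of at most one, so it hits $G$ at a finite first time $N$. Optional stopping, conditionally on $G$, gives
$$\mathbb Ee^{\alpha N}\le\mathbb E(1-\beta)^{-G}=\frac p{p-\beta}\le1+\frac{2\beta}p.$$
By (2), $I_n\ge m-\bar Z_m$ for all $m\le n$, so $G>I_n$ implies $N>n$. Markov's inequality and $e^s-1\ge se^{s/2}$ give
$$\Pr(G>I_n)\le\frac{2\beta/p}{e^{\alpha n}-1}\le\frac4{pzn}e^{-\beta zn/4}.$$
Now apply (7).

(c) Take $\beta=p$ in (8). Then $\eta\le2p(1-z)$ and $p-\eta\ge(1-\delta)pz$. Using $I_n\ge n-\bar Z_n$ in (7),
$$p\,b_n(p)\le(1-p)^n(e^{\eta n}-1)\le\eta n\,e^{-(p-\eta)n}.\qquad∎$$

### C.4 The rank in service

**Lemma 5.** Under PR started empty, the probability that a given round serves a rank in a Borel set $E$ is at most the Lebesgue measure of $E$.

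*Proof.* Round 1 serves no job. Round $n+1$ serves a rank above $z$ exactly when $W_n^z>0$. Unrolling the recursion shows that $W_n^z=0$ exactly when $Z_{n-m+1}^z+\dots+Z_n^z<m$ for all $1\le m\le n$. The ballot theorem therefore gives
$$\Pr(W_n^z=0)=\mathbb E(1-\bar Z_n^z/n)^+.$$
Hence a rank in $(z,z']$ is served with probability at most $\mathbb E(\bar Z_n^z-\bar Z_n^{z'})/n=z'-z$. The bound extends from intervals to Borel sets. ∎

## D Known-Horizon Analysis

Call the instant at which $k$ rounds remain *epoch $k$*. Define
$$f(x)=\begin{cases}1,&x\le1,\\ \epsilon^2/(x-1+\epsilon)^2,&x>1,\end{cases}\qquad F_y(k)=f(k/\tau_y).$$
Then $\int_0^\infty f=1+\epsilon$, and $f(x)\ge\epsilon^2/x^2$ for $x\ge1$. A job of rank $y$ pays the toll $F_y(k)$, where $k$ is the last epoch at which it is present. In particular, an unfinished job pays $F_y(0)=1$.

The growth of the toll per unit of work is
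$$g_y(k):=p_y\big(F_y(k)-F_y(k+1)\big)=a_y\int_k^{k+1}\chi(s/\tau_y)\,\frac{ds}{s^2},\qquad \chi(x):=x^2|f'(x)|.$$
The function $\chi$ vanishes on $(0,1)$. On $(1,\infty)$ it equals $2\epsilon^2x^2/(x-1+\epsilon)^3$, which is nonincreasing and at most $2/\epsilon$. Since $a_y$ and $\tau_y$ are nonincreasing, for $z>y$ we obtain
$$g_z(k)\le g_y(k)\quad\text{if }k\ge\tau_y, \tag{9}$$
$$g_z(k)\le\frac{2a_y}{\epsilon\,k(k+1)}\mathbf 1\{\tau_z<k+1\}\quad\text{if }k\ge1. \tag{10}$$
Also $g_z(0)=0$, because $\tau_z>1$.

The proof of Theorem 1 needs one further estimate, which we prove afterwards.

**Lemma 6.** Fix a rank $y$ and an integer $h>\tau_y$. Let $z_k=\inf\{z\in(y,1):\tau_z<k+1\}$, with $z_k=1$ if the set is empty. Then
$$(1-p_y)^h+\frac{2a_y}\epsilon\sum_{1\le k<\tau_y}\frac{b_{h-k}^{z_k}(p_y)}{k(k+1)}\le F_y(h).$$

### D.1 Proof of Theorem 1

For a queue $\mathcal Q$ at epoch $h$, let $\Phi_h(\mathcal Q)$ be the expected total toll of its jobs and all later arrivals under PR. Let $U_h(\mathcal Q)$ be the expected terminal queue under LC when the server is free at that epoch. We prove $U_h\le\Phi_h$ by strong induction. For $h=0$, both equal $|\mathcal Q|$.

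**Case 1: LC idles.** If $\mathcal Q$ is empty, PR idles too. Otherwise the largest rank $y$ in $\mathcal Q$ has $h\le\tau_y$. Every present or future job of rank at most $y$ then pays one, whenever it leaves. Under PR these jobs do not affect larger ranks. Idling once before running PR therefore leaves the total toll unchanged, and the induction hypothesis applies.

**Case 2: LC starts a job $j$.** Let $y$ be its rank and $G$ its service requirement, so that $h>\tau_y$. With common arrivals and requirements, compare two schedules:

- (a) Run PR.
- (b) Serve $j$ for $G\wedge h$ rounds, and then run PR.

Let $\mathcal T^a$ and $\mathcal T^b$ be the expected total tolls of the jobs other than $j$. Let $t_j$ be the expected toll of $j$ in (a). Then $\Phi_h(\mathcal Q)=\mathcal T^a+t_j$.

If $G\le h$, we apply the induction hypothesis at epoch $h-G$. If $G>h$, all the other jobs remain and pay one each in (b). Thus $U_h(\mathcal Q)\le\mathcal T^b+(1-p_y)^h$, and it suffices to prove
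$$\mathcal T^b-\mathcal T^a+(1-p_y)^h\le t_j. \tag{11}$$

A job $i$ of rank $y_i$ that is first present at epoch $e_i\le h$ pays
$$F_{y_i}(e_i)+\sum_{k<e_i}\big(F_{y_i}(k)-F_{y_i}(k+1)\big)\mathbf 1\{i\text{ is present at epoch }k\}.$$
Let $w_i(k)$ be its remaining work at epoch $k$, taken to be zero when it is absent. By memorylessness, the $k$th summand has the same expectation as $g_{y_i}(k)w_i(k)$. In (a), job $j$ is served in the idle rounds of level $y$, so
$$t_j=F_y(h)+\sum_{k<h}g_y(k)\,\mathbb E(G-I_{h-k}^y)^+\ge F_y(h)+\sum_{k<h}g_y(k)\,b_{h-k}^y(p_y). \tag{12}$$

The combined work of $j$ and level $y$ is the same in both schedules. Jobs of rank below $y$ are therefore served in the same rounds and pay the same tolls. For $z\ge y$, level $z$ starts empty, and (3) with $n=h-k$ gives
$$\sum_{i:\,y_i>z}\big(w_i^b(k)-w_i^a(k)\big)=(G\wedge n-I_n^z)^+. \tag{13}$$
The right side is nonincreasing in $z$, and ranks are distinct. Hence every summand on the left is nonnegative. Moreover,
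$$\mathcal T^b-\mathcal T^a=\sum_{k<h}\mathbb E\sum_{i:\,y_i>y}g_{y_i}(k)\big(w_i^b(k)-w_i^a(k)\big).$$
Use (9) for $k\ge\tau_y$ and (10) for $1\le k<\tau_y$. Then (13) gives
$$\mathcal T^b-\mathcal T^a\le\sum_{\tau_y\le k<h}g_y(k)\,b_{h-k}^y(p_y)+\frac{2a_y}\epsilon\sum_{1\le k<\tau_y}\frac{b_{h-k}^{z_k}(p_y)}{k(k+1)}.$$
Together with (12) and Lemma 6, this proves (11) and completes the induction.

**The total toll.** Under PR started empty, unfinished jobs contribute $V_T^{\rm PR}$. Serving rank $y$ with $h$ rounds left collects expected toll $p_yF_y(h)$. By Lemma 5,
$$J_T^{\rm LC}-V_T^{\rm PR}\le\int_{1-\rho}^1p_y\sum_{h=1}^TF_y(h)\,dy\le\int_{1-\rho}^1\min\{p_yT,(1+\epsilon)a_y\}\,dy.$$
By (1), $\Psi_T=\int_{1-\rho}^1\min\{p_yT,\Lambda(p_y)\}\,dy$. The last integral in the display is therefore at most $(1+\epsilon)^2\Psi_T+4B/\sqrt{1-\rho}$. ∎

### D.2 Proof of Lemma 6

Write $p=p_y$, $a=a_y$, $x=h/\tau_y>1$ and $\delta=\epsilon/6$. Then $ph=ax$ and $ay^{3/2}\ge B$.

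Terms with $z_k=1$ vanish. For the others, put $u_k=\inf_{z>z_k}p_z$. Every $z>z_k$ satisfies $k+1>\tau_z\ge Bz^{-3/2}/p_z$. Letting $z\downarrow z_k$ gives
$$u_kz_k^{3/2}\ge\frac B{k+1}. \tag{14}$$
We split $\sum_kb_{h-k}^{z_k}(p)/(k(k+1))$ into three parts $\Sigma_1,\Sigma_2,\Sigma_3$.

**Range 1: $k>\delta h$.** Since $b^{z_k}\le b^y$, Lemma 4(a) gives
$$a\Sigma_1\le\frac a{\delta^2h^2p^2y}=\frac1{\delta^2x^2ay}\le\frac1{\delta^2Bx^2}.$$

**Range 2: $k\le\delta h$ and $p>\delta u_kz_k$.** Apply Lemma 4(b) with $\beta=\delta u_kz_k/2$. Here $h-k\ge h/2$, and (14) gives $\beta z_k\ge\delta B\sqrt y/(2(k+1))$. Thus
$$b_{h-k}^{z_k}(p)\le\frac8{p^2yh}\exp\Big(-\frac{\delta B\sqrt y\,h}{16(k+1)}\Big).$$
The interval $(\frac1{k+1},\frac1k]$ has length $\frac1{k(k+1)}$, and each of its points $v$ satisfies $\frac1{k+1}\ge\frac v2$. Hence
$$a\Sigma_2\le\frac{8a}{p^2yh}\int_0^\infty e^{-\delta B\sqrt y\,hv/32}\,dv=\frac{256}{\delta Bx^2ay^{3/2}}\le\frac{256}{\delta B^2x^2}.$$

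**Range 3: $k\le\delta h$ and $p\le\delta u_kz_k$.** Since $(1-3\delta)(1+\epsilon)\ge1$,
$$(1-\delta)p(h-k)\ge(1-2\delta)ax\ge\Lambda(p)+\delta ax.$$
Lemma 4(c) and $z_k\ge y$ give
$$b_{h-k}^{z_k}(p)\le2h\,e^{-\delta yax}\,(1-z_k)e^{-z_k\Lambda(p)}.$$
For $v\le1/k$, (14) gives $u_k>v$, so $z_k\ge\gamma_v$ by (1). It follows that $(1-z_k)e^{-z_k\Lambda(p)}\le\rho_ve^{-\gamma_v\Lambda(p)}$. Integrate over the same intervals as in Range 2. By (5), $\int_0^1\rho_ve^{-\gamma_v\Lambda(p)}dv\le2p$, so
$$a\Sigma_3\le4a^2x\,e^{-\delta yax}\le\frac{2880}{\delta^6B^4x^2}.$$
The last step uses $e^{-s}\le720/s^6$ and $(ya)^6\ge B^4a^2$.

Finally, $(1-p)^h\le e^{-ax}\le2/(Bx)^2$. The left side of the lemma is therefore at most
$$\frac1{x^2}\Big[\frac2{B^2}+\frac2\epsilon\Big(\frac1{\delta^2B}+\frac{256}{\delta B^2}+\frac{2880}{\delta^6B^4}\Big)\Big]\le\frac{(0.01+0.36+0.08+0.17)\,\epsilon^2}{x^2}\le f(x).\qquad∎$$

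### D.3 Proof of Lemma 3

Let $\ell_0(p)=\int_p^{p_+}dv/(v\gamma_v)$. Since $\gamma$ is nondecreasing, $\gamma_u\ell_0(p)\ge\ln(u/p)$ for $p\le u\le p_+$. Also $\rho_u=0$ for $u\ge p_+$. Taking $\ell=(1+\epsilon)\ell_0(p)+\ln(1/\epsilon)/\gamma_p$ gives
$$\int_p^1\rho_ue^{-\gamma_u\ell}\,du\le\epsilon\int_p^\infty(p/u)^{1+\epsilon}\,du=p.$$
Thus $\Lambda(p)\le\ell$. By Fubini's theorem and (1),
$$\lambda\mathbb E\frac{\ell_0(P)}P=\int_{p_-}^{p_+}\frac{\rho-\rho_v}{1-\rho_v}\,\frac{dv}v\le\rho\ln\kappa,\qquad \lambda\mathbb E\frac1{P\gamma_P}\le\int_{1-\rho}^1\frac{dy}y=\ln\frac1{1-\rho}.$$
Substitute these bounds into $\Psi_T\le\lambda\mathbb E[\Lambda(P)/P]$. ∎

## E Lower Bounds

### E.1 Proof of Theorem 2

Set $M=2/\epsilon$, $K=4+\ln M$ and $H(p)=(\Lambda(p)-K\gamma_p^{-2})^+/p$. We first show that, for $1\le h<H(p)$,
$$r(p,h)+\lambda h(1-p)^h\ge M\min\{1,ph\}. \tag{15}$$

Write $\gamma=\gamma_p$ and $\Lambda=\Lambda(p)$. Since $\Lambda>K/\gamma^2>0$, equality holds in its definition, and
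$$p=\int_p^1\rho_ue^{-\gamma_u\Lambda}\,du\le\min\{\lambda,1-p\}\,e^{-\gamma\Lambda}.$$
Consequently $p\le\frac12$, $p\Lambda\le1/\gamma$ and $\lambda/p\ge e^{K/\gamma}$. Put $p'=-\ln(1-p)$, which lies in $[p,p+p^2]$.

If $ph\le2/\gamma$, then $\lambda h(1-p)^h\ge ph\,e^{(K-3)/\gamma}\ge Mph$, which proves (15).

If $ph>2/\gamma$, set $m=1/(p\gamma)$ and $\ell=p'(h-m)$. Then
$$1\le\ell\le ph+p\Lambda\le\Lambda-K/\gamma^2+1/\gamma.$$
For $u\ge p$, Lemma 1 and (2) give $\mathbb EI_h^{\gamma_u}\le\gamma_uh+\rho_um=m+\gamma_u(h-m)$. By (7) and Jensen's inequality,
$$p\,b_h^{\gamma_u}(p)\ge e^{-p'm}e^{-\gamma_u\ell}\big(1-e^{-\rho_u\ell}\big)\ge\tfrac12e^{-p'm+\gamma(\Lambda-\ell)}\,\rho_ue^{-\gamma_u\Lambda}.$$
Here $p'm\le3/(2\gamma)$ and $\gamma(\Lambda-\ell)\ge K/\gamma-1$. Integrating over $u\in(p,1)$ gives $r(p,h)\ge\frac12e^{K-5/2}\ge M$. This proves (15).

Now fix an IA policy and write $J=J_T^\pi$. Lemma 2 gives $J\ge\mathbb E\sum_jr(P_j,h_j)$. At most one started job has $G_j>h_j$, and in that case all arrivals of the last $h_j$ rounds remain. Hence also
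$$J\ge\mathbb E\sum_j\lambda h_j(1-P_j)^{h_j}.$$
A started job finishes with conditional probability at most $\min\{1,P_jh_j\}$. By (15), the expected number of completed jobs with $h_j<H(P_j)$ is therefore at most $2J/M=\epsilon J$.

Call a job *late* if fewer than $H(P)$ rounds remain after its arrival. The expected number of late jobs is at least
$$\lambda\mathbb E\min\{T,H(P)\}\ge\Psi_T-K\int_{1-\rho}^1\frac{dy}{y^2}\ge\Psi_T-\frac K{1-\rho}.$$
In expectation, at most $\epsilon J$ of them finish and at most $J$ remain. Since $K\le5+\ln(1/\epsilon)$, the first claim follows. The second follows by substitution into Theorem 1, using $V_T^{\rm PR}\le1/(1-\rho)$. ∎

### E.2 A heavy-traffic family

**Lemma 7.** There is an absolute $c>0$ such that $\Pi(L,1-L^{-2})\ge cL$ for every integer $L\ge2$.

*Proof.* Put $\xi=L^{-2}$ and $T=8L^4$. Use two job types:

- Fast jobs have success probability $\frac12$ and arrive with probability $\frac12-\xi$.
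- Slow jobs have success probability $\frac1{2L}$ and arrive with probability $\frac\xi{2L}$.

The rate ratio is $L$ and the load is $1-\xi$. The fast jobs form level $z=2\xi$.

*The cost of a slow start.* Under PR, the number of fast jobs moves from zero to one with probability at least $\frac14$. While positive, it moves up with probability $\frac14-\frac\xi2$ and down with probability $\frac14+\frac\xi2$.

Let $q=(1+2\xi)/(1-2\xi)$, so that $4\xi\le q-1\le8\xi$. By the gambler's ruin formula, the walk started at one reaches $12L^2$ before zero with probability
$$\frac{q-1}{q^{12L^2}-1}\ge4\xi e^{-96}.$$
Over $T$ further steps, the unreflected walk has mean displacement $-8L^2$ and variance at most $4L^4$. By Kolmogorov's inequality it stays positive throughout with probability at least $\frac34$.

Each gap between idle rounds of level $z$ thus exceeds $T$ with probability at least $c_0\xi$, where $c_0=\frac34e^{-96}$. These gaps are independent. If one of the first $L$ exceeds $T$, then $I_T^z\le L$. Therefore
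$$\Pr(I_T^z\le L)\ge1-e^{-c_0/L}\ge\frac{c_0}{2L}.$$
A slow job has $G\ge2L$ with probability at least $1/e$. For $2L\le h\le T$, definition (4) now gives
$$r\Big(\frac1{2L},h\Big)\ge\Big(\frac12-\frac1{2L}\Big)\cdot L\cdot\frac1e\cdot\frac{c_0}{2L}\ge c_1:=\frac{c_0}{8e}.$$

*Comparison with PR.* Fix an IA policy $\pi$, and put $\Delta=J_T^\pi-V_T^{\rm PR}$. Let $N^\pi$ and $N^*$ be the expected numbers of slow completions under $\pi$ and PR. The last $2L$ rounds contain at most one slow completion in expectation. Lemma 2 therefore gives $\Delta\ge c_1(N^\pi-1)$.

PR minimizes the terminal fast work, and hence the expected number of fast jobs left. This gives $\Delta\ge N^*-N^\pi$.

Finally, $\lambda\mathbb E[P^{-2}]\le3$, so the expected terminal work under PR is at most $3L^2$ by Lemma 1. Each slow job present carries expected work $2L$, so
$$N^*\ge\frac{\xi T-3L^2}{2L}=\frac{5L}2.$$
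Combining the three bounds yields $(1+1/c_1)\Delta\ge N^*-1\ge2L$. ∎

### E.3 Proof of Theorem 3

**Part 1.** Theorem 1 and Lemma 3 give $\limsup_{\kappa\to\infty}\Pi(\kappa,\rho)/\ln\kappa\le(1+\epsilon)^3\rho$.

For the converse, take two types with $p_+=\frac12$ and $p_-=\frac1{2\kappa}$. Give them loads $\sigma$ and $\rho-\sigma$, where $0<\sigma<\rho$. Then $\Lambda(p_+)=0$ and $\Lambda(p_-)=\ln^+(\sigma(\kappa-1))/(1-\sigma)$. For large $T$,
$$\Psi_T=\frac{\rho-\sigma}{1-\sigma}\,\ln^+\big(\sigma(\kappa-1)\big).$$
Theorem 2 and Lemma 1 give
$$\liminf_{\kappa\to\infty}\frac{\Pi(\kappa,\rho)}{\ln\kappa}\ge\frac{\rho-\sigma}{(1+\epsilon)(1-\sigma)}.$$
Let $\epsilon$ and $\sigma$ tend to zero.

**Part 2.** Theorem 1 and Lemma 3 with $\epsilon=1$, together with Proposition 1(a), give
$$\Pi(\kappa,\rho)\le\min\Big\{\kappa,\ 8\ln\kappa+\frac{800}{\sqrt{1-\rho}}\Big\}.$$
This implies the upper bound.

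For the lower bound, $\Pi$ is nondecreasing in both arguments. Apply Lemma 7 with $L=\lfloor\min\{\kappa,(1-\rho)^{-1/2}\}\rfloor\ge2$ to obtain the second term. Part 1 at load $3/4$ gives a multiple of $\ln\kappa$ for all $\kappa$ above an absolute constant. Lemma 7 with $L=2$ covers the remaining $\kappa$. Averaging the two lower bounds finishes the proof. ∎

## F Anytime and Work-Conserving Policies

### F.1 Proof of Proposition 1

(a) Only $u\in[p_-,p_+)$ contribute to the identity in Lemma 2. Fix such a $u$ and use the notation of that proof. On the event $\{G_j>I_j'\}$, the combined work of $j$ and level $\gamma_u$ stays positive until the horizon. SEPT then starts no later job with $P\le u$. These events are therefore disjoint over the jobs with $P_j\le u$, and (7) gives
$$\mathbb E\sum_{j:P_j\le u}b_{h_j}^{\gamma_u}(P_j)\le\frac1{p_-}.$$
Integrating over $u$ gives $\kappa-1$.

(b) Lemma 4(a) shows that $\Gamma=\lambda\mathbb E\sum_{h\ge1}r(P,h)$.

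Under SEPT the system regenerates when empty, and its cycles are aperiodic with finite mean. For bounded $\phi$, let $m_t(\phi)$ be the expected value of $\phi(P_j)$ for the job started in round $t$, counting zero if none starts. By the renewal theorem, $m_t(\phi)$ converges. Its limit is $\lambda\mathbb E\phi(P)$, because the expected number of unstarted jobs is bounded. Lemma 2 gives
$$J_T^{\rm SEPT}-V_T^{\rm PR}=\sum_{h=1}^Tm_{T-h+1}\big(r(\cdot,h)\big).$$
The bound $r(p,h)\le b_h^{1-\rho}(p_-)$ is summable in $h$. Dominated convergence gives the limit $\Gamma$.

Now let $\pi$ be an anytime IA policy. We may assume that $J_T^\pi$ is bounded. For an integer $H$, put $r_H(p)=\sum_{h\le H}r(p,h)$, which is at most $H^2$. Summing Lemma 2 over horizons gives
$$\sum_{T\le N+H}\big(J_T^\pi-V_T^{\rm PR}\big)\ge\mathbb E\sum_{j\text{ started by round }N}r_H(P_j)\ge N\lambda\,\mathbb Er_H(P)-H^2J_N^\pi.$$
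Divide by $N$, let $N\to\infty$, and then let $H\to\infty$.

(c) Waiting jobs of one type are interchangeable, so some optimal WC policy $\pi$ starts slow jobs in arrival order. Give $\pi$ and SEPT common arrivals and requirements. Their total work is always equal.

When SEPT starts the $i$th slow job, it holds only unstarted slow jobs numbered $i$ or higher. If $\pi$ has not started that job earlier, it holds all of these jobs too. Equality of total work means that it holds nothing else, so it starts the same job in this round.

Every slow job thus starts no later under $\pi$ than under SEPT. Hence SEPT holds at least as much slow work, and at most as much fast work. Lemma 1 gives $J_T^{\rm SEPT}\le J_T^\pi$. ∎

### F.2 Proof of Theorem 4

SEPT is both anytime and work-conserving, and $V_T^{\rm IA}\ge V_T^{\rm PR}$. On each instance, both limiting quantities are therefore at most $\Gamma$. By Fubini's theorem,
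$$\Gamma\le\frac{1-p_-}{p_-}\int_{p_-}^{p_+}\frac{\rho_u(\rho-\rho_u)}{1-\rho_u}\,du\le(1-p_-)(\kappa-1)\big(1-\sqrt{1-\rho}\big)^2.$$
The second step holds because $s(\rho-s)/(1-s)$ is maximized on $[0,\rho]$ at $s=1-\sqrt{1-\rho}$.

Equality holds for the two-type instance with $p_+=\frac12$, $p_-=\frac1{2\kappa}$, total load $\rho$ and fast load $1-\sqrt{1-\rho}$. On this instance, Proposition 1(b) and (c) show that both quantities are at least $\Gamma-\Pi(\kappa,\rho)$. Theorem 3 gives $\Pi(\kappa,\rho)=O(\ln\kappa)$. ∎

### F.3 Proof of Corollary 1

The proofs of Theorems 1 and 2 do not use $p_-$, and neither does the lower bound in Proposition 1(b). They apply the stationary workload formula only to levels $\gamma_u$ with $u>0$, or to levels $z>1-\rho$. Success probabilities are bounded away from zero on each such level, so these results remain valid.

Since $\int_0^1\rho_u\,du=\lambda$, for $p<\lambda/2$ definition (5) gives
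$$\ln\frac{\lambda-p}p\le\Lambda(p)\le\frac1{1-\rho}\ln\frac\lambda p.$$
Hence $\sup_T\Psi_T$ is finite exactly when $\mathbb E[P^{-1}\ln P^{-1}]$ is finite. Theorems 1 and 2 and the bound on $V_T^{\rm PR}$ give the first claim.

For the second claim, $\int_p^1\rho_u/\gamma_u\,du\ge\lambda-p$. Thus $\mathbb E[P^{-2}]=\infty$ implies $\Gamma=\infty$, and Proposition 1(b) applies. ∎

**Use of generative-AI tools.** This paper was written by an AI system. Its proofs have not been refereed or machine-checked.
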